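\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{dfn}[theorem]{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PLS}{\textsf{PLS}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\nxt}{\mathrm{next}}

\title{\bf Almost exact pure Nash equilibria in congestion games:\\ a subexponential algorithm and a matching conditional lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Caragiannis, Fanelli, Gravin, and Skopalik compute $(2+\epsilon)$-approximate pure Nash equilibria of linear congestion games in polynomial time and ask whether the factor $1+\epsilon$ can be reached. We determine how long this takes, assuming an exponential time hypothesis for \PLS.

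Consider games with $n$ players, explicitly listed strategies, $\nu$-bit states, and polynomial latency functions of constant degree with non-negative coefficients. We compute a $(1+\epsilon)$-approximate equilibrium in time $2^{O(\sqrt{\nu\log(n/\epsilon)})}$, up to a factor polynomial in the size of the game. Our main result is that, under the hypothesis, this exponent is optimal already for linear latency functions. It is optimal up to a constant factor for $\epsilon=n^{-c}$ with $c$ a large enough constant, and for $\epsilon=2^{-\nu^\alpha}$ with $0<\alpha<1$. For a small absolute constant $\epsilon$, it is optimal up to a factor $O(\log\nu)$; here the hard games have superpolynomially many strategies per player. In particular, under the hypothesis, the complexity for games of size polynomial in $n$ and $\epsilon=n^{-c}$ as above is $2^{\widetilde\Theta(\sqrt n)}$.
\end{abstract}

\section{Introduction}

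Every congestion game has a pure Nash equilibrium, but finding one is as hard as any local search problem. A natural response is to allow each player to pay somewhat more than her best response would cost. When the latency functions are linear and a factor slightly above $2$ is acceptable, the problem can be solved in polynomial time, as Caragiannis et al.\ \cite{CFGS} showed.

Their first open problem asks whether the factor can be lowered to $1+\epsilon$ for every polynomially small $\epsilon$. We study a quantitative form of this question: how much time does a given precision require? We obtain upper and conditional lower bounds that agree on a running time strictly between polynomial and exponential. Both come from the feature on which the algorithm of \cite{CFGS} is built, namely that the players can be sorted in advance by the order of magnitude of their costs.

\medskip\noindent{\bf Problem statement and related work.}
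In a congestion game \cite{R73}, each player selects a set of resources and pays the sum of their latencies, which grow with the number of users. A state is a $\rho$-approximate equilibrium if no player can reduce her cost by a factor larger than $\rho$ on her own. Computing an exact equilibrium is complete for the class \PLS\ \cite{JPY,FPT}, even for linear latency functions \cite{ARV}. For unrestricted latency functions, Skopalik and V\"ocking \cite{SV} extended this to every polynomial-time computable $\rho$. In symmetric games whose latencies have bounded jumps, improvement dynamics reach a $(1+\epsilon)$-approximate equilibrium quickly \cite{CS}.

For non-symmetric games with polynomial latency functions of degree $d$ and non-negative coefficients, the algorithm of \cite{CFGS} guarantees $2+\epsilon$ when $d=1$ and $d^{O(d)}$ in general. Feldotto et al.\ \cite{FGS} sharpened the analysis. Ravindran Vijayalakshmi and Skopalik \cite{VS} reached $1.61+\epsilon$ for $d=1$ by showing modified latencies to the players. Giannakopoulos \cite{G} gave an approximation scheme for randomly perturbed games. The hardness results for approximate equilibria in \cite{CFGS} and in the work of Scheder and Tantow \cite{ST} cover polynomials only if they have negative coefficients or unbounded degree, and both \cite{G} and \cite{ST} raise the case of constant degree as an open problem. We know of no earlier subexponential worst-case algorithm for the factor $1+\epsilon$, and of no lower bound that locates the exponent.

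For mixed equilibria of two-player games, the analogous question was settled by Rubinstein \cite{Rub}, under the exponential time hypothesis for \textsf{PPAD} of Babichenko et al.\ \cite{BPR}. We use a counterpart for \PLS: local search problems described by circuits with $k$ gates require time exponential in $k$.

\medskip\noindent{\bf Our contribution.}
Let $\nu$ be the number of bits needed to write down a state; with two strategies per player, $\nu=n$. For explicitly given games with polynomial latency functions of constant degree and non-negative coefficients, we compute a $(1+\epsilon)$-approximate equilibrium in time $\poly(|\G|)\cdot2^{O(\sqrt{\nu\log(n/\epsilon)})}$, where $|\G|$ is the size of the game. We then prove lower bounds for games with latency functions $f_e(x)=a_ex$, $a_e\ge0$, in which each resource is available to at most two players. The table lists the exponents. Its last column is conditional on the hypothesis.

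\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Precision $\epsilon$ & Achieved & Impossible\\
\hline
a small absolute constant & $O(\sqrt{\nu\log n})$ & $o(\sqrt{\nu/\log\nu})$\\
$n^{-c}$, for a large enough constant $c$ & $O(\sqrt{\nu\log n})$ & $o(\sqrt{\nu\log n})$\\
$2^{-\nu^\alpha}$, for a constant $0<\alpha<1$ & $O(\nu^{(1+\alpha)/2})$ & $o(\nu^{(1+\alpha)/2})$\\
$0$ & $\nu$ (exhaustive search) & $o(\nu)$\\
\hline
\end{tabular}
\end{center}

The hard games for the second row have size polynomial in $n$. Those for the other rows have superpolynomially many strategies per player. As a by-product that needs no hypothesis, the problem is \PLS-complete for polynomially small $\epsilon$.

The algorithm uses the partition of \cite{CFGS} into blocks of players with polynomially related costs. A block with few joint strategies can be optimized exhaustively, and it then shields all heavier players from all lighter ones. Only few blocks have many joint strategies, so the costs between two shields span a limited range and local search converges quickly there. Balancing the two effects gives the square root, much as in the layering argument of Lipton and Tarjan \cite{LT}.

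The lower bound encodes a local search instance with $k$ gates in about $k/b$ levels of about $k$ bits each, at precision $2^{-O(b)}$. Each level is responsible for one $b$-bit digit of the objective value. The difficulty is that better solutions are computed by very light players, whom heavy players are free to ignore. We pass such a solution upwards one level at a time, and a single relay serves all digits; separate relays would make the game too large for a tight bound. At constant precision, each level may lose a constant fraction of the message. We encode the message so that every level can restore it exactly.

Several ingredients are borrowed. Two copies of a solution with a switch between them, and geometrically decreasing weights for evaluating circuits, are standard in \PLS-reductions \cite{K,SY,SV}. Our encoding uses low-degree extensions \cite{BFLS}, the consistency of axis-parallel planes \cite{BS06}, and division by a vanishing polynomial \cite{BS08}. Tools of this kind were brought to equilibrium computation in \cite{Rub}.

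\medskip\noindent{\bf Roadmap.}
Section~\ref{sec:prelim} fixes notation and states the hypothesis. Section~\ref{sec:alg} gives the upper bound. The reduction is described in Section~\ref{sec:red} and analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:open} lists open problems. Three auxiliary lemmas are proved in the appendix.

\section{Definitions and preliminaries}\label{sec:prelim}

A \emph{congestion game} $\G$ has $n$ players and a set $E$ of resources. Player $u$ has a list $\Sigma_u$ of strategies, each a subset of $E$. In a state $S=(s_1,\dots,s_n)$, resource $e$ has $n_e(S)$ users and player $u$ has cost $c_u(S)=\sum_{e\in s_u}f_e(n_e(S))$. All latency functions $f_e$ are polynomials of constant maximum degree $d$ with non-negative rational coefficients. The state $S$ is a \emph{$\rho$-approximate equilibrium} if $c_u(S)\le\rho\,c_u(S_{-u},s)$ for all $u$ and all $s\in\Sigma_u$. Rosenthal's potential $\Phi(S)=\sum_e\sum_{j=1}^{n_e(S)}f_e(j)$ satisfies
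\[
\Phi(S)-\Phi(S_{-u},s)=c_u(S)-c_u(S_{-u},s).
\]

Logarithms are binary and $[q]=\{1,\dots,q\}$. By duplicating strategies, we may assume $|\Sigma_u|\ge2$. The \emph{dimension} of the game is $\nu=\sum_u\lceil\log|\Sigma_u|\rceil$, so that $n\le\nu\le n\lceil\log|\G|\rceil$.

We reduce from the generic \PLS-complete problem.

\begin{dfn}
An instance of {\sc LocalOpt} consists of Boolean circuits $\nxt:\{0,1\}^m\to\{0,1\}^m$ and $\val:\{0,1\}^m\to\mathbb N$, the latter with its output in binary. Its size $k$ is the total number of gates, where inputs and outputs count as gates. A solution is a string $x$ with $\val(\nxt(x))\le\val(x)$.
\end{dfn}

All our Boolean circuits have fan-in and fan-out at most $2$. Bounding the fan-out changes the size only by a constant factor.

\begin{hypothesis}[Exponential time hypothesis for \PLS]\label{hyp}
There is a constant $c_0>0$ such that no algorithm solves {\sc LocalOpt} in time $O(2^{c_0k})$.
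\end{hypothesis}

As with the \textsf{PPAD} version \cite{BPR}, the evidence is that exponentially many queries are necessary in the black-box setting \cite{A}.

We will describe games in the following language. A \emph{test} involves two players and has a positive \emph{weight}. It assigns \emph{labels} to some of their strategies, and a player whose strategy has no label \emph{abstains}. The test \emph{fails} if neither player abstains and the two labels differ. A strategy may also carry a non-negative \emph{fee}. The \emph{penalty} of a player is her fee plus the total weight of the failed tests that involve her. Her \emph{exposure} $W_u$ is the maximum, over her strategies, of the fee plus the total weight of the tests from which that strategy does not abstain.

\begin{lemma}\label{lem:tests}
Any system of tests and fees can be turned in polynomial time into a congestion game with the same players and states, with latency functions $f_e(x)=a_ex$, $a_e\ge0$, and with each resource available to at most two players, such that the following holds. In a $(1+\epsilon)$-approximate equilibrium, no player $u$ can reduce her penalty by more than $3\epsilon W_u$.
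\end{lemma}

\section{The algorithm}\label{sec:alg}

Following \cite{CFGS}, let $\ell_u=\min_{s\in\Sigma_u}\sum_{e\in s}f_e(1)$ be the \emph{optimistic cost} of player $u$. A strategy that attains this minimum never costs more than $n^d\ell_u$. Hence strategies with $\sum_{e\in s}f_e(1)>n^d\ell_u$ are never best responses, and we delete them. Afterwards,
\begin{equation}\label{eq:range}
\ell_u\le c_u(S)\le n^{2d}\ell_u\qquad\text{for every state }S.
\end{equation}
In particular, a change of strategy by $u$ changes the potential by at most $n^{2d}\ell_u$. Players with $\ell_u=0$ always have cost $0$ and will never be moved.

Set $R=2n^{2d+1}/\epsilon$ and $K=\lceil\sqrt{\nu\log R}\rceil$. If $\log R>\nu$, we minimize $\Phi$ by exhaustive search. Otherwise, let $\beta_i=R^{1-i}\max_u\ell_u$ and define the \emph{blocks} $B_i=\{u:\ell_u\in(\beta_{i+1},\beta_i]\}$ for $i\ge1$. A block is \emph{thin} if $\sum_{u\in B_i}\lceil\log|\Sigma_u|\rceil\le K$; empty blocks are thin. Let $i_0=1$, let $i_1<i_2<\cdots$ be the indices greater than $1$ of the thin blocks, and put
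\[
A_j=\bigcup_{i_{j-1}\le i<i_j}B_i,\qquad F_j=B_{i_j}.
\]

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
Start from any state $S$. For each $j$ with $A_j\ne\emptyset$, in increasing order, execute phase $j$:

\smallskip
While there are a player $u\in A_j$ and a state $S'$ that differs from $S$ only on $\{u\}\cup F_j$ and satisfies $\Phi(S')<\Phi(S)-\epsilon\ell_u/2$, replace $S$ by $S'$.
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:alg}
Let $\epsilon\in(0,1/2]$ and let $\G$ be an explicitly given congestion game with polynomial latency functions of constant degree and non-negative coefficients. The algorithm computes a $(1+\epsilon)$-approximate equilibrium in time $\poly(|\G|)\cdot2^{O(\sqrt{\nu\log(n/\epsilon)})}$.
\end{theorem}

\begin{proof}
If $\log R>\nu$, exhaustive search examines at most $2^\nu\le2^K$ states. So assume $\log R\le\nu$.

Let $S^j$ be the state after phase $j$ and let $S^*$ be the output. Fix $u\in A_j$ and $s\in\Sigma_u$. Obtain $S'$ from $(S^*_{-u},s)$ by returning all players in blocks of index greater than $i_j$ to their strategies in $S^j$. Their optimistic costs are below $\ell_u/R$, so this changes the potential by at most $n^{2d+1}\ell_u/R=\epsilon\ell_u/2$. Blocks of index smaller than $i_j$ do not move after phase $j$. Thus $S'$ differs from $S^j$ only on $\{u\}\cup F_j$. Since phase $j$ stopped at $S^j$, and since the potential never increases,
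\[
\Phi(S^*_{-u},s)\ge\Phi(S')-\epsilon\ell_u/2\ge\Phi(S^j)-\epsilon\ell_u\ge\Phi(S^*)-\epsilon\ell_u.
\]
By \eqref{eq:range}, we get $c_u(S^*)\le c_u(S^*_{-u},s)+\epsilon\ell_u\le(1+\epsilon)c_u(S^*_{-u},s)$.

At most $\nu/K$ blocks are not thin, so $i_j-i_{j-1}\le1+\nu/K$. During phase $j$ the potential drops by at most $n^{2d+1}\beta_{i_{j-1}}$ in total, and by more than $\epsilon\beta_{i_j}/2$ in each step. The phase therefore has at most $R^{2+\nu/K}\le2^{3K}$ steps. Each step takes time $\poly(|\G|)\cdot2^K$, and there are at most $n$ phases.
\end{proof}

\section{The reduction}\label{sec:red}

Fix an instance of {\sc LocalOpt} of size $k\ge2$ and an integer $1\le b\le k$. Let $L=\lceil k/b\rceil$. After adding leading zeros, the circuit $\val$ has exactly $Lb$ output gates and at most $3k$ gates overall. We read its output as $L$ digits in base $2^b$, the most significant one first.

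\subsection{Certificates}

A \emph{claim} is a string of digits $p=p_1\dots p_i$ with $1\le i\le L$ and $p_i\ne0$. Its \emph{tag} is the pair $(i,p_i)$, and $i$ is the \emph{position} of the tag. A string $x$ \emph{fulfills} $p$ if $\val(x)$ begins with $p$. We need a way to distribute the evidence for a claim among $q$ players.

\begin{dfn}
A \emph{$(q,\lambda,\gamma)$-certificate system} consists of the following data, all computable in time $\poly(k)$.
\begin{itemize}
\item Membership in sets $\Omega_1,\dots,\Omega_q\subseteq\{0,1\}^\lambda$ of \emph{views}. Every view contains a tag and a string called its \emph{fingerprint}.
\item For each pair $a\ne a'$, a designated substring of the views in $\Omega_a$ and one of the views in $\Omega_{a'}$, called their \emph{common part}. Two such views \emph{conflict} if they differ on it. Two views in the same set $\Omega_a$ conflict if they are distinct.
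\item A string $\varphi_a(p)$ for each $a\in[q]$ and each digit string $p$ of length less than $L$, such that $\varphi_a(p\delta)$ can be computed from $a$, $|p|$, $\varphi_a(p)$, and the digit $\delta$.
\end{itemize}
A view in $\Omega_a$ \emph{matches} the claim $p_1\dots p_i$ if it has tag $(i,p_i)$ and fingerprint $\varphi_a(p_1\dots p_{i-1})$. A \emph{certificate} for a claim is a conflict-free tuple in $\Omega_1\times\dots\times\Omega_q$ of views that match it. We require three properties.
\begin{description}
\item[Encoding.] A Boolean circuit of size $O(kL)$ and depth $O(k)$, constructible in time $\poly(k)$, maps $x$ and $i$ to a certificate for the first $i$ digits of $\val(x)$, provided that the $i$-th digit is not $0$.
\item[Decoding.] There are $m$ fixed bit positions at which every certificate holds a string that fulfills its claim.
\item[Repair.] Let $A\subseteq[q]$ with $|A|\ge(1-\gamma)q$. Suppose that the views $\omega_a\in\Omega_a$, $a\in A$, match a claim $p$, and that each conflicts with at most $\gamma q$ of the others. Then they extend to a certificate $(\omega_a)_{a\in[q]}$ for $p$. Moreover, for every $a\in[q]$, each view in $\Omega_a\setminus\{\omega_a\}$ with the tag of $p$ conflicts with at least $\gamma q$ of the views $\omega_{a'}$, $a'\in A$.
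\end{description}
\end{dfn}

We use two systems. The first simply splits up the computation of $\val$. The second encodes it by polynomials in order to make $\gamma$ constant.

\begin{lemma}\label{lem:plain}
If $b\ge\log k$, there is a certificate system with $q=L$, $\lambda=O(b)$, and $\gamma=1/(2L)$.
\end{lemma}

\begin{lemma}\label{lem:coded}
If $b=1$, there is a certificate system with $q=O(k^{1/3})$, $\lambda=O(k^{2/3}\log k)$, and $\gamma=1/24$.
\end{lemma}

\subsection{The game}

Take either system and set
\[
\mu=100\cdot2^b/\gamma,\qquad \epsilon=\mu^{-13},\qquad w_t=\mu^{-5t},\qquad \eta_t=\mu^{-12}w_t.
\]
The game consists of levels $1,\dots,T$ and a circuit $\Gamma$. The number $T\ge L$ is fixed below.

\medskip\noindent{\bf Players.}
Level $t$ has two \emph{registers} $r\in\{0,1\}$ and the following players.
\begin{itemize}
\item A \emph{selector} $\sigma_t$. She plays $\bot$ or a pair $(r,\tau)$, where $\tau$ is a tag with position at most $t$.
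\item \emph{Holders} $v_{t,r,a}$, for $r\in\{0,1\}$ and $a\in[q]$. Each plays $\bot$ or a view in $\Omega_a$ whose tag has position at most $t$.
\item \emph{Reporters} $o_{t,a}$, for $a\in[q]$. Each plays $\bot$ or a pair $(r,\omega)$ with $\omega\in\Omega_a$. We call $\omega$ her \emph{report}.
\end{itemize}
A selector or reporter who plays $(r,\cdot)$ \emph{names} register $r$. For $t\le L$, define the digit $y_t$ to be $\delta$ if $\sigma_t$ plays the tag $(t,\delta)$, and $0$ otherwise. Let $y$ be the number with digits $y_1\dots y_L$.

All remaining players are \emph{gates}. Each input of a gate is a function of the strategy of another player. A strategy of the gate is a list of guesses for its inputs, and its output is a fixed function of the guesses. Each guess is compared with the true input by a test from which nobody abstains. These tests all have the same weight, the \emph{weight of the gate}.

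For $a\in[q]$, the gate $g_{0,a}$ has no inputs and outputs $\varphi_a$ of the empty string. For $1\le t<L$, level $t$ contains a gate $g_{t,a}$ of weight $w_t/\mu^4$. Its inputs are $y_t$ and the output of $g_{t-1,a}$, and it applies the update rule for $\varphi_a$, extended arbitrarily to invalid fingerprints.

\medskip\noindent{\bf Tests and fees.}
Level $t$ has the following tests, for all $r\in\{0,1\}$ and $a,a'\in[q]$.
\begin{enumerate}
\item \emph{Conflict}, of weight $w_t/q$, between $v_{t,r,a}$ and $v_{t,r,a'}$ for $a<a'$. It fails if both play views and these conflict.
\item \emph{Fingerprint}, of weight $w_t$, between $v_{t,r,a}$ and $g_{i-1,a}$, for each $i\le\min\{t,L\}$. The holder abstains unless she plays a view whose tag has position $i$. Her fingerprint is compared with the output of the gate.
\item \emph{Support}, of weight $w_t/\mu$, between $\sigma_t$ and $v_{t,r,a}$. The selector abstains unless she names $r$. Her tag is compared with the holder's tag, where $\bot$ counts as a label of the holder.
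\item \emph{Freshness}, of weight $qw_t/\mu$, between $\sigma_t$ and $\sigma_i$, for each tag $(i,\delta)$ with $i<t$. Player $\sigma_t$ has label $0$ if she plays this tag, and $\sigma_i$ has label $1$ if $y_i\ge\delta$. Otherwise they abstain.
\item \emph{Follow}, of weight $w_t/\mu^4$, between $\sigma_t$ and $o_{t,a}$. It fails unless both play $\bot$, or both name the same register and have the same tag.
\item \emph{Read}, of weight $w_t/(q\mu^5)$, between $o_{t,a}$ and $v_{t,r,a'}$. The reporter abstains unless she names $r$, and the holder abstains at $\bot$. It fails if their views conflict.
\item \emph{Hint}, of weight $2\eta_t$, between $v_{t,r,a}$ and $o_{t+1,a}$. A player at $\bot$ abstains. It fails if the holder's view differs from the report.
\end{enumerate}
A holder pays the fee $\eta_t$ for playing $\bot$. The selector pays $qw_t/\mu^2$ times the \emph{rank} of her strategy. The rank is $1$ for $\bot$, it is $1-\delta/2^b$ for a tag $(t,\delta)$, and it is $0$ for a tag with position smaller than $t$. So a selector prefers a large digit of her own, but she prefers even more to carry an improvement for an earlier level.

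\medskip\noindent{\bf The circuit.}
For every $t\le L$, the circuit $\Gamma$ reads the $b$ bits of $y_t$ and the $m$ decoding positions in the reports of level $t$. The bits of a reporter at $\bot$ are read as $0$. Each of these bits is read by one gate. The circuit then proceeds as follows.
\begin{enumerate}
\item It lets $x$ be the string read from the last level $t\le L$ with $y_t\ne0$, or $0^m$ if there is none.
\item It computes $x'=\nxt(x)$. If $\val(x')>y$, it finds the first position $i$ at which their digits differ and applies the encoding circuit to $x'$ and $i$. Otherwise its output is arbitrary.
\item For each $a$, it concatenates the $\lambda$ bits of the $a$-th view by a tree of gates of fan-in at most $\mu$. The root is called $o_{T+1,a}$, and its output is regarded as a report of level $T+1$.
\end{enumerate}
The first two steps take $O(kL)$ Boolean gates and depth $O(k)$. The trees have $\lceil\log_\mu\lambda\rceil=O(L)$ layers. So $\Gamma$ has depth $\Delta=O(k)$. A gate at depth $j\ge1$ has weight
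\[
\kappa_j=4^{-j}w_L/(k\mu^7).
\]
Finally, $T$ is the least integer with $T\ge L$ and $8\eta_T\le\kappa_\Delta$. The congestion game is obtained from these tests and fees by Lemma~\ref{lem:tests}.

\section{Analysis of the reduction}\label{sec:analysis}

We can now state the main theorem. It does not depend on Hypothesis~\ref{hyp}.

\begin{theorem}\label{thm:main}
There are constants $C,\epsilon_0>0$ such that an instance of {\sc LocalOpt} of size $k$ can be transformed
\begin{enumerate}
\item[(a)] for any integer $b$ with $\log k\le b\le k$, in time $2^{O(b)}$, into a congestion game of dimension $O(k^2/b)$ in which every $(1+2^{-Cb})$-approximate equilibrium yields a solution;
\item[(b)] in time $2^{O(k^{2/3}\log k)}$, into a congestion game of dimension $O(k^2\log k)$ in which every $(1+\epsilon_0)$-approximate equilibrium yields a solution.
\end{enumerate}
In both cases the latency functions are $f_e(x)=a_ex$ with $a_e\ge0$, each resource is available to at most two players, and the solution is recovered in time polynomial in the size of the game.
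\end{theorem}

\noindent{\bf Proof.}
Fix a $(1+\epsilon)$-approximate equilibrium of the game of Section~\ref{sec:red}. We first bound the gains that players may ignore (Lemma~\ref{lem:gain}) and deduce that all gates compute correctly (Lemma~\ref{lem:gates}). Lemma~\ref{lem:sound} shows that a level reports either nothing or a complete certificate. The central step is Lemma~\ref{lem:relay}, by which an improvement reported at one level forces the previous level to report an improvement as well. The first level cannot do so, and we conclude that $\Gamma$ has found no improvement (Lemma~\ref{lem:solution}).

Call a test \emph{minor} for $\sigma_t$ if it involves her and is not a support or freshness test of level $t$. Her follow tests have total weight $qw_t/\mu^4$, and the tests of the gates $g_{t,a}$ add at most the same amount. The freshness tests of later levels contribute at most $2^b\sum_{t'>t}qw_{t'}/\mu\le qw_t/\mu^5$. At most $k$ gates of $\Gamma$ read any selector or reporter, and they contribute at most $w_t/\mu^7$. Hence
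\begin{equation}\label{eq:minor}
\text{the minor tests of $\sigma_t$ have total weight at most }3qw_t/\mu^4.
\end{equation}
A reporter of level $t\le T$ takes part in at most two hint tests, of total weight $4\eta_{t-1}=4w_t/\mu^7$. Hence
\begin{equation}\label{eq:rep}
\text{the tests of $o_{t,a}$ other than follow and read tests have total weight at most }5w_t/\mu^7.
\end{equation}
Finally, for $t\ge1$,
\begin{equation}\label{eq:gate}
\text{the tests that use the output of $g_{t,a}$ have total weight at most }3w_t/\mu^5,
\end{equation}
since they sum to at most $w_{t+1}/\mu^4+2\sum_{t'>t}w_{t'}$.

\begin{lemma}\label{lem:gain}
Let $1\le t\le T$. The selector $\sigma_t$ cannot reduce her penalty by $q\eta_t$ or more. No other player of level $t$ can reduce hers by $\eta_t$ or more.
\end{lemma}

\begin{proof}
A strategy of $\sigma_t$ takes part in at most $q$ support tests and one freshness test of level $t$. With her fee and \eqref{eq:minor}, her exposure is at most $3qw_t$. A strategy of a holder takes part in at most one fingerprint test, so a holder's exposure is at most $2w_t+w_t/\mu+w_t/\mu^5+2\eta_t\le3w_t$. By \eqref{eq:rep} and \eqref{eq:gate}, the bound $3w_t$ also holds for reporters and gates. Now apply Lemma~\ref{lem:tests} and the inequality $9\epsilon w_t<\eta_t$.
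\end{proof}

\begin{lemma}\label{lem:gates}
Every gate guesses its inputs correctly. In particular, $g_{t,a}$ outputs $\varphi_a(y_1\dots y_t)$.
\end{lemma}

\begin{proof}
A wrong guess gives $g_{t,a}$ a penalty of at least $w_t/\mu^4$. By \eqref{eq:gate}, correct guesses give at most $3w_t/\mu^5$. The difference exceeds $\eta_t$, so Lemma~\ref{lem:gain} excludes wrong guesses.

Next consider a gate of $\Gamma$ of weight $\kappa$. Its output is used either by at most two deeper gates or by two hint tests of level $T$. In both cases these tests weigh at most $\kappa/2$ in total. Correcting all wrong guesses would thus gain at least $\kappa/2$. But the exposure of the gate is at most $(\mu+1)\kappa$, and $3\epsilon(\mu+1)<1/2$.
\end{proof}

\begin{lemma}\label{lem:sound}
Let $1\le t\le T$. If $\sigma_t$ plays $\bot$, so do all reporters of level $t$. If $\sigma_t$ plays $(r,(i,\delta))$, then all reporters of level $t$ name $r$, their reports form a certificate for $y_1\dots y_{i-1}\delta$, and, in case $i<t$, we have $\delta>y_i$.
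\end{lemma}

\begin{proof}
Write $w=w_t$ and $\eta=\eta_t$; we use Lemma~\ref{lem:gain} throughout. If $\sigma_t$ plays $\bot$, a reporter has penalty at most $5w/\mu^7$ at $\bot$ and at least $w/\mu^4$ elsewhere. So she plays $\bot$.

Now let $\sigma_t$ play $(r,(i,\delta))$. At $\bot$ her penalty would be at most $qw/\mu^2+3qw/\mu^4$, so her current penalty is less than $2qw/\mu^2$. Therefore no freshness test of level $t$ fails, which gives $\delta>y_i$ if $i<t$. Also, fewer than $2q/\mu$ of her support tests fail. Let $A$ be the set of indices $a$ for which $v_{t,r,a}$ plays a view $\omega_a$ with tag $(i,\delta)$. Then $q-|A|<2q/\mu\le\gamma q$.

At $\bot$, a holder has penalty at most $w/\mu+\eta$. So each holder's current penalty is less than $2w/\mu$. For $a\in A$, it follows that $v_{t,r,a}$ passes her fingerprint test and fails fewer than $2q/\mu\le\gamma q$ conflict tests. By Lemma~\ref{lem:gates}, her view matches the claim $y_1\dots y_{i-1}\delta$. The repair property extends these views to a certificate $(\omega_a)_{a\in[q]}$.

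Consider any reporter $o_{t,a}$. With the strategy $(r,\omega_a)$ she passes her follow test and all read tests with holders indexed by $A$. By \eqref{eq:rep}, her penalty is then at most
\[
\frac{2q}{\mu}\cdot\frac{w}{q\mu^5}+\frac{5w}{\mu^7}<\frac{3w}{\mu^6}.
\]
Any other strategy fails the follow test or, by the second part of the repair property, at least $\gamma q$ read tests. Its penalty is at least $\gamma w/\mu^5\ge200w/\mu^6$. Hence she plays $(r,\omega_a)$.
\end{proof}

We say that level $t\le T+1$ \emph{raises an alarm} if its reports form a certificate for a claim $y_1\dots y_{i-1}\delta$ with $i<t$ and $\delta>y_i$.

\begin{lemma}\label{lem:relay}
Let $1\le t\le T$. If level $t+1$ raises an alarm, so does level $t$.
\end{lemma}

\begin{proof}
Let $(\omega_a)$ be the reports of level $t+1$ and let $(i,\delta)$ be their tag, so that $i\le t$ and $\delta>y_i$. Choose a register $r$ that $\sigma_t$ does not name. By Lemma~\ref{lem:sound}, no reporter of level $t$ names it either. So the holders of this register cannot fail a support test or a read test, and each has penalty exactly $\eta_t$ at $\bot$.

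If $v_{t,r,a}$ played a view other than $\omega_a$, she would fail her hint test and would gain at least $\eta_t$ by moving to $\bot$. So each $v_{t,r,a}$ plays $\bot$ or $\omega_a$. Given this, a holder at $\bot$ would have penalty $0$ at $\omega_a$, because the certificate is conflict-free and has the right fingerprints. This is again a gain of $\eta_t$. By Lemma~\ref{lem:gain}, every $v_{t,r,a}$ therefore plays $\omega_a$.

If $\sigma_t$ deviates to $(r,(i,\delta))$, she can thus fail only minor tests. Ranks are multiples of $2^{-b}\ge100/\mu$. If her current rank exceeded the rank of this deviation, she would gain, by \eqref{eq:minor}, at least
\[
100qw_t/\mu^3-3qw_t/\mu^4>q\eta_t.
\]
So her current rank is at most that of the deviation.

If $i<t$, this means that her rank is $0$. If $i=t$, her rank is at most $1-\delta/2^b<1-y_t/2^b$. By the definition of $y_t$, a positive rank would be exactly $1-y_t/2^b$, so again her rank is $0$. In both cases she plays a tag with position smaller than $t$. By Lemma~\ref{lem:sound}, level $t$ raises an alarm.
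\end{proof}

\begin{lemma}\label{lem:solution}
The string $x$ selected by $\Gamma$ satisfies $\val(\nxt(x))\le\val(x)$.
\end{lemma}

\begin{proof}
Level $1$ cannot raise an alarm, since positions are at least $1$. By Lemma~\ref{lem:relay}, neither does level $T+1$. By Lemma~\ref{lem:gates} and the encoding property, level $T+1$ would raise an alarm if $\val(\nxt(x))>y$. Hence $\val(\nxt(x))\le y$.

It remains to see that $y\le\val(x)$, which is clear if $y=0$. Otherwise, let $y_t$ be the last non-zero digit. By Lemma~\ref{lem:sound}, level $t$ reports a certificate for $y_1\dots y_t$. By the decoding property, $\val(x)$ begins with these digits, and the remaining digits of $y$ are $0$.
\end{proof}

We finish by computing the parameters. Since $\Delta=O(k)$ and $\mu\ge2^b$, we have $T=O(L)$. Each level has $O(q)$ players, whose strategies take $O(\lambda)$ bits each. The Boolean gates of $\Gamma$ add $O(kL)$ bits, and each of the $O(L)$ layers of its trees adds $O(q\lambda)$ bits. So
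\[
\nu=O\big(L(k+q\lambda)\big).
\]
There are $2^b\poly(k)$ tests and the weights have $\poly(k)$ bits, so the game is built in time $2^{O(\lambda)}\poly(k)$. Lemma~\ref{lem:plain} gives $q\lambda=O(k)$ and $\mu=200L2^b=2^{O(b)}$, which proves (a). Lemma~\ref{lem:coded} gives $L=k$, $q\lambda=O(k\log k)$, and $\mu=4800$, which proves (b) with $\epsilon_0=4800^{-13}$. \qed

\medskip
The lower bounds announced in the introduction follow by choosing $b$.

\begin{corollary}\label{cor}
For every constant $c>0$, computing a $(1+n^{-c})$-approximate equilibrium of a linear congestion game with non-negative coefficients is \PLS-complete. Under Hypothesis~\ref{hyp}, no algorithm computes $(1+\epsilon)$-approximate equilibria of such games in time
\begin{enumerate}
\item $\poly(|\G|)\cdot2^{o(\sqrt{\nu/\log\nu})}$ for $\epsilon=\epsilon_0$;
\item $\poly(|\G|)\cdot2^{o(\sqrt{\nu\log n})}$ for $\epsilon=n^{-c}$ with a constant $c\ge2C$, even on games of size $\poly(n)$;
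\item $\poly(|\G|)\cdot2^{o(\nu^{(1+\alpha)/2})}$ for $\epsilon=2^{-\nu^\alpha}$ with a constant $0<\alpha<1$;
\item $\poly(|\G|)\cdot2^{o(\nu)}$ for $\epsilon=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
We can pad a game with players who choose between two private resources. Each of them raises $n$ and $\nu$ by one. For $b=\lceil\log k\rceil$, the reduction of Theorem~\ref{thm:main}(a) takes polynomial time, and padding until $n^{-c}\le2^{-Cb}$ gives \PLS-hardness. Membership in \PLS\ follows from Rosenthal's potential.

For item 1, use part (b) and pad to $\nu=\Theta(k^2\log k)$. For item 2, use $b=\lceil\log k\rceil$ and pad so that $n\ge k$ and $\nu=\Theta(k^2/\log k)$; then $n^{-c}\le2^{-Cb}$. For item 3, use $b=\lceil k^{2\alpha/(1+\alpha)}\rceil$ and pad to $\nu=\Theta(k^{2/(1+\alpha)})$ with $\nu^\alpha\ge Cb$. In each case the game is built in time $2^{o(k)}$, and the algorithm would solve {\sc LocalOpt} in time $2^{o(k)}$.

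For item 4, use $b=\lceil\theta k\rceil$ for a constant $\theta>0$. Then $\nu=O(k/\theta)$ and the total time is $2^{O(\theta k)+o(k)}$. This contradicts the hypothesis when $\theta$ is small.
\end{proof}

For games of size $\poly(n)$ we have $n\le\nu=O(n\log n)$. So Theorem~\ref{thm:alg} and item 2 give the bound $2^{\widetilde\Theta(\sqrt n)}$ stated in the abstract.

\section{Discussion and open problems}\label{sec:open}

The analysis of Theorem~\ref{thm:alg} uses only an exact potential and the bounds \eqref{eq:range}. Our lower bound thus says that, close to factor $1$ and under Hypothesis~\ref{hyp}, linear latency functions are no more helpful than these two properties alone. This is in contrast with the larger factors of \cite{CFGS,VS}, where bounds on the potential of an equilibrium take the place of our exhaustive search. Unlike those algorithms, ours moves several players at once, and its exponent grows with the number of strategies. It would be interesting to have an analogue for network games whose exponent depends only polylogarithmically on the size of the network.

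Two further questions concern constant precision. The games in Theorem~\ref{thm:main}(b) have large strategy sets, and we have not proved a lower bound of $2^{n^{1/2-o(1)}}$ for constant $\epsilon$ on games of size polynomial in $n$. Also, our constant $\epsilon_0$ is tiny. How does the optimal exponent fall as the approximation factor grows from $1+\epsilon_0$ to $1.61$?

\appendix

\section{Proofs omitted from Sections \ref{sec:prelim} and \ref{sec:red}}

\paragraph{Proof of Lemma \ref{lem:tests}.}
Consider a test of weight $w$. Identify the labels that occur in it with distinct vectors of $\F_2^j$, with $j\ge1$ as small as possible. Create a resource $(z,\beta)$ with latency function $2^{1-j}wx$ for every $z\in\F_2^j$ and $\beta\in\F_2$. A strategy of the first player with label $\xi$ uses the resources $(z,\langle z,\xi\rangle)$ for all $z$. A strategy of the second player with label $\xi'$ uses the resources $(z,1+\langle z,\xi'\rangle)$ for all $z$. Abstaining strategies use none of them.

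The two sets are disjoint if $\xi=\xi'$, and they share exactly $2^{j-1}$ resources otherwise. So a player who does not abstain pays $3w$ if the test fails and $2w$ if it does not.

Give each strategy $s$ of player $u$ one further private resource. Its coefficient is the fee of $s$, plus $2W_u$, minus twice the total weight of the tests from which $s$ does not abstain. This is non-negative. Now the cost of $u$ is $2W_u$ plus her penalty, and it never exceeds $3W_u$. In a $(1+\epsilon)$-approximate equilibrium, a deviation gains at most $\epsilon$ times the new cost, and hence at most $3\epsilon W_u$. \qed

\paragraph{Proof of Lemma \ref{lem:plain}.}
Partition the gates of $\val$ into $L$ groups of at most $3b$ gates. A view in $\Omega_a$ consists of a tag $(i,\delta)$, a fingerprint, and a value for each gate that lies in group $a$, feeds into group $a$, or belongs to the $a$-th output digit. We require that the gates of group $a$ are evaluated correctly, that the $a$-th digit equals $\delta$ if $a=i$, and that the fingerprint is the $a$-th digit if $a<i$ and $0$ otherwise. Since $b\ge\log k$, a view has $O(b)$ bits.

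The common part of two views consists of the values of the gates that occur in both. Let $\varphi_a(p)=p_a$ if $a\le|p|$, and $\varphi_a(p)=0$ otherwise. This can be updated digit by digit.

A certificate is a correct evaluation of $\val$ whose output begins with the claim. Its input gates give the decoding property. For encoding, evaluate $\val$ and distribute the values and the tag, which takes $O(k+Lb)=O(k)$ gates. For repair, note that $\gamma q=1/2$. So $A=[q]$, there are no conflicts, and any other view in $\Omega_a$ conflicts with $\omega_a$. \qed

\paragraph{Proof of Lemma \ref{lem:coded}.}
Let $h\ge4$ be the least integer with $h\lfloor h^2/16\rfloor\ge3k$, so that $h=O(k^{1/3})$. Let $\F$ be a prime field with $4h<|\F|\le8h$, and regard $H=[h]$ and $H'=[4h]$ as subsets of $\F$. The points of $H^3$ are called \emph{cells}. \emph{Plane} $(j,a)$ consists of the points of $\F^3$ whose $j$-th coordinate is $a$, and $j$ is its \emph{direction}.

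\medskip\noindent\emph{Layout.}
Assign the gates of $\val$ to distinct cells, with at most $h^2/16$ gates in each plane $(1,a)$. Every wire has two ends, each attached to a gate. We assign the wire ends to distinct cells so that each end has the same first coordinate as its gate, and the two ends of a wire have the same second coordinate.

This can be done greedily, as in a Clos network \cite{Clos}. A plane $(1,a)$ receives at most $h^2/4$ ends. So at most $h^2/(4(h-1))\le h/3$ of its lines $\{a\}\times\{c\}\times H$ have fewer than two free cells. Hence some second coordinate $c$ has room for both ends of the next wire.

\medskip\noindent\emph{Equations.}
We use three arrays $G,P,Y:H^3\to\F$, for gates, wire ends, and the claimed prefix. For the tag $(i,1)$ we impose the following equations.
\begin{itemize}
\item At an input gate, $G^2=G$. At any other gate, $G$ equals the multilinear polynomial of the gate, applied to the values of $P$ at its incoming wire ends. At each of its outgoing wire ends, $P$ equals the value of $G$ at the gate.
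\item At the cell of the $t$-th output gate, $G=Y$ if $t<i$, and $G=1$ if $t=i$.
\item $P$ has the same value at both ends of each wire.
\end{itemize}
Each equation has degree at most $2$ and involves $O(1)$ entries. Those of the first two kinds are assigned to the plane $(1,a)$ that contains their cells, and those of the third kind to the plane $(2,a)$ that contains theirs. No plane receives more than $h^2$ equations. Index them by $z\in H^2$, adding trivial ones where necessary.

Write $M$ for the three $h\times h$ matrices of entries in a plane. For $j\in\{1,2\}$ and $z\in H^2$, interpolate the coefficients of equation $z$ over the planes $(j,a)$, $a\in H$. This gives a polynomial $U^j_z(a,M)$, of degree less than $h$ in $a$ and at most $2$ in $M$. For $a\in H$, equation $z$ of plane $(j,a)$ reads $U^j_z(a,M)=0$. Put $Z(a)=\prod_{c\in H}(a-c)$.

\medskip\noindent\emph{Views.}
There is one set of views for each plane $(j,a)$ with $j\in\{1,2,3\}$ and $a\in H'$. Thus $q=12h$ and $\gamma q=h/2$. A view consists of a tag and five bivariate polynomials $G,P,Y,Q^1,Q^2$ on the plane, given by their values on $H'\times H'$. The first three have degree less than $h$ in each variable, and the last two have degree less than $2h$ in each variable. If $j\in\{1,2\}$, we also require
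\begin{equation}\label{eq:quot}
U^j_z(a,M)=Z(a)\,Q^j(z)\qquad\text{for all }z\in H^2,
\end{equation}
where $M$ is the restriction of the view's $G,P,Y$ to $H^2$. A view has $O(h^2\log h)$ bits.

The common part of two views consists of the values on the line in which their planes meet; it is empty for distinct parallel planes. The fingerprint is the table of $Y$. For a bit string $p$, let $Y_p$ be the trivariate polynomial of degree less than $h$ in each variable that equals $p_t$ at the cell of the $t$-th output gate for $t\le|p|$, and $0$ at all other cells. Let $\varphi_{(j,a)}(p)$ be its table on plane $(j,a)$. The update rule exists because $Y_{p\delta}-Y_p$ is $\delta$ times a polynomial that depends only on $|p|$.

\medskip\noindent\emph{Encoding.}
Evaluate $\val(x)$, fill in the three arrays with zeros at unused cells, and extend them to trivariate polynomials of degree less than $h$ in each variable. For $j\in\{1,2\}$, let $M_a$ be the matrices that they induce on plane $(j,a)$. The polynomial $a\mapsto U^j_z(a,M_a)$ has degree less than $3h$ and vanishes on $H$. It is therefore $Z(a)$ times a polynomial of degree less than $2h$. Interpolating these quotients over $z\in H^2$ defines a trivariate $Q^j$. The restrictions of the five polynomials to the planes form a certificate.

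Each interpolation or division consists of a constant number of rounds, each applying a fixed linear map on $O(h)$ values along $O(h^2)$ lines. Each of the $O(h^3)$ values $U^j_z(a,M_a)$ is a sum of $O(h)$ terms. After the evaluation of $\val$, we thus need $O(h^4)$ field operations in depth $O(\log h)$. The resulting Boolean circuit has size $k^{4/3}\poly(\log k)=O(k^2)$ and depth $O(k)$.

\medskip\noindent\emph{Decoding.}
The views of a certificate agree on $H^3$, so they define three arrays. Since $Z$ vanishes on $H$, condition \eqref{eq:quot} says that all equations hold. The fingerprints force $Y$ to contain the first $i-1$ bits of the claim. So $G$ is a correct Boolean evaluation of $\val$ whose output begins with the claim. Its input can be read at fixed positions.

\medskip\noindent\emph{Repair.}
Suppose we are given views that match a claim $p_1\dots p_i$, with at most $h/2$ planes missing and at most $h/2$ conflicts per view.

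First, there are no conflicts at all. Two conflicting views would differ at more than $2h$ of the $4h$ points of their common line, by the degree bounds. More than $3h/2$ of these points lie in given views of the third direction, and each such view conflicts with one of the two. But the two have at most $h$ conflicts together.

Next, consider one of the five components, and let $D\in\{h,2h\}$ be its degree bound. Interpolate $D$ given views of direction $1$ to a trivariate polynomial of degree less than $D$ in each variable. A given view of direction $2$ or $3$ agrees with it on $D$ parallel lines, and hence is its restriction. The same argument, using the views of direction $2$, then covers all given views of direction $1$.

The polynomial $Y$ obtained in this way agrees with $Y_{p_1\dots p_{i-1}}$ on at least $h$ parallel planes, so the two are equal. For the five trivariate polynomials, both sides of \eqref{eq:quot} have degree less than $3h$ in $a$ and agree for at least $7h/2$ values of $a$. So they agree for all $a$. The restrictions to all $q$ planes therefore form a certificate that extends the given views.

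Finally, take any plane and a view on it that has the same tag but differs from the view of this certificate. In some component, the difference is a non-zero polynomial of degree less than $2h$ in each variable. It vanishes identically on fewer than $2h$ of the $4h$ lines cut out by the planes of another direction. Hence the view conflicts with more than $2h-h/2\ge\gamma q$ of the given views. \qed

\end{document}
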